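# Near-Optimal Asynchronous Decentralized SGD with Few Bits per Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asynchronous gossip model, nodes share no clock and communicate through random pairwise interactions. Nadiradze et al. proved that quantized SGD with $H$ gradient computations per interaction converges in this model for non-convex objectives. Their guarantee needs bounded gradients and at least order $d$ bits per interaction in dimension $d$. We give an algorithm that respects a hard cap of $b$ bits per interaction, where $b$ can be as small as a logarithm. Its error after $T$ interactions is the optimal statistical term $\sqrt{L\Delta\sigma^2/(HT)}$ plus a term of order $1/T$, with no uniform bound on gradients or data heterogeneity. A second algorithm shows that the cost of a small budget is governed by the average inverse connectivity of the network, which can be far smaller than both the inverse spectral gap and the inverse minimum cut. Lower bounds for arbitrary randomized protocols show that these results are optimal in high dimension, up to logarithmic factors: on every graph when $d/b\ge n^2$, and for all admissible budgets on regular expanders, rings and tori.

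## 1 Introduction

Decentralized training spreads an optimization problem over $n$ machines that talk only to their neighbors in a graph. Its running time is spent on sampling gradients, waiting for other machines, and moving bits. The *asynchronous gossip* model [2] addresses the waiting: a node that finishes a computation contacts one random neighbor and carries on.

Nadiradze, Sabour, Davies, Li and Alistarh [1] showed that this model is compatible with quantization and with $H$ gradient computations per contact. After $T$ interactions, their algorithm SwarmSGD has average squared gradient norm

$$
O\left(\frac{\Delta/H+\sigma^2+H\varsigma^2+HM^2}{\sqrt T}+\frac{n^2\rho_{\max}^3H^2L^2M^2}{T\rho_{\min}\lambda_2^2}\right).\tag{1}
$$

It uses $O\big(d\log\frac{\rho_{\max}^2}{\rho_{\min}\lambda_2}+\log T\big)$ expected bits per interaction [1, Theorem 4.1]. Here $\Delta$ is the initial suboptimality, $L$ the smoothness, and $\sigma^2$ the gradient variance. The quantities $\varsigma^2$ and $M^2$ are uniform bounds on heterogeneity and on the second moment of the gradients. The graph enters through its extreme degrees and its Laplacian gap $\lambda_2$. The authors suggest that the term $HM^2/\sqrt T$ is inherent in combining quantization with unbounded delays.

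**Our Contribution.** We show that this term can be removed, and we determine how the rate depends on the bit budget $b$. Write $k=\lceil d/b\rceil$ and $\chi=2\rho_{\max}/\lambda_2$.

Our main algorithm, *PhaseSGD*, never makes a node wait and needs no common clock. On every connected graph its rate is

$$
O\left(\sqrt{\frac{L\Delta\sigma^2}{HT}}+\frac{n\chi kL\Delta\log n}{T}\right),
$$

up to a logarithm of the heterogeneity at the starting point (Theorem 4.1).

In this bound, the costs of topology and quantization multiply. A second algorithm, *RelaySGD*, separates them. It replaces $\chi k$ by $\beta k$ plus a latency that does not depend on $k$, where $\beta$ is the average over pairs of nodes of the inverse minimum cut between them (Theorem 4.2). We prove that $\beta$ is the correct coefficient on every graph, up to logarithmic factors (Theorem 4.3).

**Related Work.** Even, Koloskova and Massoulié [3] removed the second-moment assumption for unquantized asynchronous methods. Yau, Liu and Wai [4] obtained linear speedup on random networks with sparsified messages and arbitrary heterogeneity. MoTEF [5] does so with compression in synchronous rounds. The closest work to Theorem 4.2 is by Tyurin [6], who studies links of fixed bandwidth and obtains a complexity governed by the global minimum cut. Accelerated gossip [7, 8] improves the dependence on the spectral gap using a common clock and exact messages. Appendix A compares these bounds with ours.

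Our algorithms build on known components. PhaseSGD uses the D² or exact diffusion update [10, 11], and pairs minibatches with repeated gossip as in [9]. Its phases combine a leader-driven clock [12] with consistent snapshots [13]. Its quantizer combines modulo quantization [14, 15], in its rotated form [16], with the norm sketch of [17]. RelaySGD takes all-reduce over packed Steiner trees from [6] and the reuse of stale gradients from [18].

The lower bound starts from the randomly rotated chains of [19, 20], split between two sets of nodes as in [21, 9]. The bandwidth lower bounds of [6, 22] restrict the algorithm and the compressor, and the unrestricted bound of [23] concerns quadratics. We therefore supply a construction that handles arbitrary messages across the cuts of a gossip network.

## 2 Preliminaries

**The Distributed System Model.** Let $G$ be a connected graph on $n\ge2$ nodes, with degrees $\rho_i$ and diameter $D$. At each step, independently, a uniformly random *initiator* meets a uniformly random neighbor. We call the sequence of pairs the *schedule*. An edge $\{i,j\}$ is chosen with probability $w_{ij}/n$, where $w_{ij}=1/\rho_i+1/\rho_j$ is its *rate*. Since $\lambda_2\le2\rho_{\max}$, we have $\chi\ge1$.

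In a step, the initiator obtains $H$ stochastic gradients. The two nodes then exchange at most $b$ bits in total. Interactions are atomic and may update both nodes, as in a population protocol. In particular, the responder's communication thread may compute on its buffer. This is more than the passive remote reads and writes used by SwarmSGD, but it never interrupts a gradient computation. Nodes know the problem parameters, and one node is designated as leader.

**Stochastic Optimization.** The nodes start at $x_0\in\mathbb R^d$ and minimize $f=\frac1n\sum_if_i$. We assume:

1. **Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz.
2. **Bounded variance.** An oracle call by node $i$ at $x$ uses fresh randomness, and has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.
3. **Initial gap.** $f(x_0)-\inf f\le\Delta$.

Let $\zeta$ be any number with $\frac1n\sum_i\|\nabla f_i(x_0)-\nabla f(x_0)\|^2\le\zeta L\Delta$. This concerns only the point $x_0$. Throughout, $C$ and $c$ denote large and small positive absolute constants.

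**Quantization Procedure.** SwarmSGD fixes its quantization error in advance as a function of $M$. We let each pair of nodes measure the scale it needs.

**Lemma 2.1.** *Let $m$ be a power of two and $\gamma>0$. Two nodes holding $y,y'\in\mathbb R^m$ can agree on a random vector $q$ such that, for $v=y'-y$,*

$$\mathbb E\|q-v\|^2\le\tfrac12\|v\|^2+\gamma^2 .$$

*They exchange $18m+O(\log 2m)$ bits and $128$ pairs of integers. Only the difference within each pair is used, and its absolute value is at most $1+\sqrt m\|v\|/\gamma$.*

*Proof.* The initiator sends $O(\log 2m)$-bit seeds for independent sign vectors $\xi^0,\dots,\xi^{128}$, each with 4-wise independent uniform entries. For $a\ge1$ the nodes swap $\lfloor\langle\xi^a,y\rangle/\gamma\rfloor$ and $\lfloor\langle\xi^a,y'\rangle/\gamma\rfloor$. From the differences $n_a$ they compute

$$h=\frac\gamma8\Big(1+\big(\tfrac1{128}\textstyle\sum_a n_a^2\big)^{1/2}\Big).$$

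Let $\mathsf R$ be the $\pm1$ Hadamard matrix times $\operatorname{diag}(\xi^0)$. The nodes swap $\lfloor\mathsf Ry/h\rfloor$ and $\lfloor\mathsf Ry'/h\rfloor$ modulo $512$. They take $z\in[-256,256)^m$ congruent to the second vector minus the first, and set $q=h\mathsf R^{-1}z$.

Put $S^2=\frac1{128}\sum_{a\ge1}\langle\xi^a,v\rangle^2$. Then $S\le8h\le S+2\gamma$, $\mathbb ES^2=\|v\|^2$, and $\operatorname{Var}S^2\le\|v\|^4/64$. Hence $2\mathbb Eh^2\le\|v\|^2/16+\gamma^2$, and Chebyshev's inequality gives $\Pr[h<\|v\|/16]\le1/36$.

The vector $\omega=\mathsf Rv$ is independent of $h$, with $\mathbb E\omega_l^2=\|v\|^2$ and $\mathbb E\omega_l^4\le3\|v\|^4$. Coordinate $l$ does not wrap around if $|\omega_l|<255h$. In all cases, therefore,

$$|hz_l-\omega_l|\le h+2|\omega_l|\,\mathbf 1\{|\omega_l|\ge255h\}.$$

Splitting on whether $h<\|v\|/16$ gives

$$\mathbb E\big[\omega_l^2\mathbf 1\{|\omega_l|\ge255h\}\big]\le(\tfrac1{36}+\tfrac1{75})\|v\|^2 .$$

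Finally, $\|q-v\|^2=\frac1m\|hz-\omega\|^2$ and $\frac1{16}+\frac8{36}+\frac8{75}<\frac12$. ∎

**Counting Communication Cost.** Let $m$ be the largest power of two not exceeding $\min\{d,b/36\}$. We split vectors into $k'=\lceil d/m\rceil=O(k)$ blocks of length $m$, adding dummy coordinates if needed. The integers of Lemma 2.1 are sent modulo $2^B$, where $B=\Theta(\log(dT(2+\zeta)))$. If $b\ge C\log(dT(2+\zeta))$, then one use of the lemma, a block index and two phase numbers always fit in $b$ bits. We will show that reduction modulo $2^B$ is unlikely to affect the run.

## 3 The PhaseSGD Algorithm

**The Communication Registers.** Node $i$ has one register $X_i$ and a phase number $r_i$. During phase $r$ its *model* $x_i^r$ stays fixed, while its register is averaged with those of its neighbors. The node also stores its previous model and its two latest gradient estimates, so it needs $O(d)$ memory whatever its degree. Initially $r_i=0$, $X_i=x_i^0=x_i^{-1}=x_0$, and $g_i^{-1}=g_i^{-2}=0$.

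**Parallel Execution.** Between two activations, a node computes a *batch* of $H$ gradients at its model. We use the $H$ local computations as a minibatch; our lower bounds also cover sequential local steps. The leader opens a new phase after every $\Lambda$ of its own activations, without checking on anyone else.

> **Algorithm 1.** One step, with initiator $i$ and responder $j$.
>
> 1. Node $i$ collects its batch, and discards it if it was started in an earlier phase.
> 2. The node with the smaller phase number calls **Advance** until $r_i=r_j$.
> 3. On a uniformly random block, the nodes use Lemma 2.1 to obtain $q\approx X_j-X_i$. On that block they set $X_i\leftarrow X_i+q/2$ and $X_j\leftarrow X_j-q/2$.
> 4. If $i$ is the leader and its number of activations is a multiple of $\Lambda$, it calls **Advance**.
> 5. Node $i$ starts a new batch at its current model.
>
> **Advance**, at a node $i$ in phase $r$:
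>
> - Let $g_i^r$ be the mean of the first $\Lambda/16$ batches collected in phase $r$. If there are fewer, let $g_i^r=g_i^{r-1}$.
> - Set $x_i^{r+1}\leftarrow X_i$.
> - Set $X_i\leftarrow2x_i^{r+1}-x_i^r-\eta(g_i^r-g_i^{r-1})$ and $r_i\leftarrow r+1$.

**Sequential Model.** Only nodes in the same phase ever average. The execution can therefore be read one phase at a time, even though phases overlap in real time. The tuple $x^{r+1}$ results from applying the averaging operations of phase $r$, in order, to

$$y^r=2x^r-x^{r-1}-\eta(g^{r-1}-g^{r-2}).\tag{2}$$

Line 3 preserves sums exactly, whatever the quantization error. Writing bars for averages over nodes, induction on (2) gives

$$\bar x^{r+1}=\bar x^r-\eta\,\bar g^{r-1}.\tag{3}$$

## 4 The Convergence of PhaseSGD

Let $x_{i,t}$ be the model of node $i$ at the start of step $t$, and let $\mu_t=\frac1n\sum_ix_{i,t}$. Put

$$\nu=\min\Big\{n,\ \frac{\sigma^2T}{nk^2HL\Delta}\Big\}.$$

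We take $\eta=1/(6L)$. For a large absolute constant $C_0$, we let $\Lambda$ be the smallest multiple of $16$ with

$$\Lambda\ge C_0\chi\big(\log n+k\log(2+\zeta+\nu)\big)+\frac1n\sqrt{\frac{\sigma^2T}{HL\Delta}}.\tag{4}$$

If $n\Lambda>T$, the nodes simply keep $x_0$.

**Theorem 4.1.** *Let $G$ be any connected graph and let $b\ge C\log(dT(2+\zeta))$. PhaseSGD exchanges at most $b$ bits in every step. There is an event $\mathcal E$ of probability at least $1-1/T$ such that*

$$
\frac1T\sum_{t=1}^T\mathbb E\big[\|\nabla f(\mu_t)\|^2\mid\mathcal E\big]\le C\sqrt{\frac{L\Delta\sigma^2}{HT}}+C\,\frac{n\chi L\Delta}{T}\big(\log n+k\log(2+\zeta+\nu)\big).
$$

*The same bound holds with $\frac1n\sum_i\|\nabla f(x_{i,t})\|^2$ in place of $\|\nabla f(\mu_t)\|^2$.*

**Discussion.** The first term is the rate of centralized SGD with all $HT$ samples. It decreases with $H$, whereas two of the leading terms in (1) increase with $H$. Those two terms have disappeared, so exact gradients now give rate $1/T$ instead of $1/\sqrt T$.

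The coefficient of $1/T$ is linear in $n$ and $\chi$, up to logarithms, where (1) is at least quadratic in both. To obtain $k=1$, it suffices to allow $O(d+\log(T(2+\zeta)))$ bits, on any graph.

**Proof Overview.** Like [1], we track a quadratic load-balancing potential. A typical phase shrinks it by a large factor, and (3) is then minibatch SGD with a delay of one phase.

Some phases go wrong because a node hears of them late or computes too few gradients. Excluding such phases by a union bound would cost a factor $\log T$ in the rate. We show instead that any phase increases a suitable total potential by at most a factor of $27$ in conditional expectation. Runs of bad phases are exponentially unlikely, so their contribution can be absorbed.

**Removing the Spectral Gap.** Let $\operatorname{cut}(u,v)$ be the least total rate of a set of edges separating $u$ from $v$, and define

$$\beta=\frac1{n^2}\sum_{u\ne v}\frac1{\operatorname{cut}(u,v)},$$

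where the sum is over ordered pairs. The total rate at a node is $2$ on average, so $\beta\ge1/4$. On a ring, $\beta=\Theta(1)$ while $\chi=\Theta(n^2)$.

For a target accuracy $\epsilon$, put

$$K=\frac{L\Delta}{\epsilon^2},\qquad N=\frac{\sigma^2}{H\epsilon^2},\qquad \mathcal L=\log\big(dK(2+N+\zeta)\big).$$

Tildes hide fixed powers of $\mathcal L$.

**Theorem 4.2.** *Let $K\ge n$ and $b\ge C\mathcal L$. On any connected graph, RelaySGD finds a point with $\|\nabla f\|<\epsilon$ with probability at least $2/3$, within*

$$\widetilde O\Big(KN+Kn\min\big\{\beta k+n\rho_{\max},\ \rho_{\max}(D+k)\big\}\Big)$$

*steps of at most $b$ bits each.*

RelaySGD is described in Appendix B.5. It refreshes the gradients of poorly connected nodes less often than those of well connected ones. Unlike PhaseSGD, it uses knowledge of the graph, and its model updates wait for replies.

**Optimality.** Let $T^*$ be the least number of steps in which some randomized algorithm finds a point with $\|\nabla f\|<\epsilon$, with probability at least $2/3$, on every instance with $\zeta\le1$. Algorithms may use adaptive queries, arbitrary encodings and shared randomness. The output may be any function of the whole execution. Let $D'$ be the largest distance between two disjoint sets of at least $n/5$ nodes each.

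**Theorem 4.3.** *Let $K\ge Cn$, $d\ge CK\log(dH(2+N))$ and $b\ge1$.*

*(a) On every connected graph, if $d\ge b\log n$, then $T^*\ge cK\big(N+n\beta k/\log n\big)$.*

*(b) On every connected regular graph, $T^*\ge cK\big(N+n(k+D'+\log(2+N))\big)$.*

To turn Theorem 4.1 into a bound on $T^*$, output $\mu_t$ at a random step and apply Markov's inequality. Comparing the three theorems then gives the following.

**Corollary 4.4.** *Assume the hypotheses of Theorem 4.3 and $b\ge C\mathcal L$.*

1. *On every connected graph with $d/b\ge n\rho_{\max}$, we have $T^*=\widetilde\Theta(K(N+n\beta k))$.*
2. *On rings and tori of fixed dimension, $T^*=\widetilde\Theta(K(N+nD+nk))$.*
3. *On regular graphs with $\chi=O(1)$, $T^*$ is within a factor $O(\log n)$ of $K(N+nk+n\log(2+N))$. The factor is $O(1)$ if $k\ge\max\{N,\log n\}$, and also if $k=O(1)$ and $N\ge n^{\Omega(1)}$.*

## 5 Conclusions and Future Work

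Random pairwise communication with a hard bit cap supports the optimal statistical rate, without bounded gradients. When messages are much shorter than the model, their cost is set by average connectivity.

Two gaps remain. On expanders, a factor of up to $\log n$ separates our bounds in some regimes. On dense but poorly connected graphs with $d/b<n\rho_{\max}$, the gap can be polynomial. Our results are theoretical, and we have not optimized the constants.

## Appendix A. Detailed Analytical Comparison

For $\zeta\le1$, Theorem 4.1 reaches accuracy $\epsilon$ in parallel time $T/n=O(K(N/n+\chi k\log n))$.

### A.1 Comparison with Asynchronous Methods

The heterogeneous bound of [3, Theorem 4] keeps $\sigma^2+\varsigma^2$ in its leading term and has an additional term of order $T^{-2/3}$. It uses exact messages, though it covers more general schedules.

The method of [4] has the optimal leading order. It sends real-valued coordinates, its lower-order terms depend on the variance of the random Laplacian, and its authors describe its rates with local updates as suboptimal.

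On some dense, poorly connected graphs, accelerated gossip [7, 8] has a better graph dependence than our bounds at $k=1$. It needs a common clock and gives no guarantee in bits.

### A.2 Comparison with MoTEF

With compression ratio $1/k$ and mixing gap $1/\chi$, MoTEF [5] needs

$$O\Big(K\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{k\chi^{5/2}\sigma}{\epsilon}+k\chi^3\Big)\Big)$$

synchronous rounds, in each of which every node talks to all its neighbors. Our bound has no middle term, and it has $\chi\log n$ in place of $\chi^3$.

### A.3 Comparison with Leon SGD

Give each edge its average bandwidth in our model. The communication term of [6, Theorem 1.7] then becomes $Kk/\min_{u,v}\operatorname{cut}(u,v)$. That paper assumes only that $f$ is smooth, and shows that the minimum cut is the right parameter in its setting.

When every $f_i$ is smooth, as in [1], Theorem 4.2 replaces the worst pair by the average pair. For example, join cliques on $n$ and $\sqrt n$ nodes by one edge. The inverse minimum cut is $\Theta(\sqrt n)$, while $\beta=\Theta(1)$.

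## Appendix B. The Complete Analysis

Sections B.1–B.4 prove Theorem 4.1. If $n\Lambda>T$, the theorem follows from $\|\nabla f(x_0)\|^2\le2L\Delta$, so assume $n\Lambda\le T$.

We analyze an *ideal run*, in which the integers of Lemma 2.1 are sent in full. It continues forever, using $q=v$ after step $T$. Set

$$\gamma^2=\frac{\Delta}{LT^2},\qquad \phi=\frac{L\Delta}T,\qquad s^2=\frac{16\sigma^2}{H\Lambda},\qquad\theta=\frac{n\Lambda}4,\qquad\delta=\frac{\delta_0}{2+\zeta+\nu}.$$

The small absolute constant $\delta_0\le1/54$ is fixed in Lemma B.6, and $C_0$ is chosen after it.

### B.1 Load Balancing and the Schedule

Let $\Gamma(X)=\frac1n\sum_i\|X_i-\bar X\|^2$.

**Lemma B.1.** *Let $X'$ result from $X$ by line 3 of Algorithm 1. For any fixed pair of nodes, $\mathbb E\Gamma(X')\le\Gamma(X)+\gamma^2$. For a freshly sampled pair,*

$$\mathbb E\Gamma(X')\le\Big(1-\frac1{nk'\chi}\Big)\Gamma(X)+\gamma^2.$$

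*The terms $\gamma^2$ are absent after step $T$.*

*Proof.* The change in $\Gamma$ is $(\|v-q\|^2-\|v\|^2)/(2n)$. By Lemma 2.1, its mean is at most $-\|v\|^2/(4n)+\gamma^2$. Now average over blocks and edges, using

$$\sum_{\{i,j\}\in E(G)}w_{ij}\|X_i-X_j\|^2\ge\frac{2\lambda_2}{\rho_{\max}}\,n\Gamma(X)=\frac{4n}\chi\Gamma(X).\qquad∎$$

The *segment* $I_r$ consists of the steps that the leader begins in phase $r$. Each segment ends at the leader's $\Lambda$-th activation within it. The segments of the schedule are therefore independent and identically distributed, with $\mathbb E|I_r|=n\Lambda$ and $\mathbb E|I_r|^2\le2(n\Lambda)^2$.

Call a segment *good* if the following hold, and *bad* otherwise.

- (G1) Its length is between $2\theta$ and $8\theta$.
- (G2) A rumor starting at the leader, and passed on at every interaction, reaches all nodes within its first $\theta$ steps.
- (G3) Every node initiates at least $\Lambda/8$ of its steps $\theta+1,\dots,2\theta$.

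If $I_r$ is good, every node enters phase $r$ during $I_r$. Every node also collects at least $\Lambda/8-1\ge\Lambda/16$ batches in that phase.

**Lemma B.2.** *For $C_0$ large enough, a segment is bad with probability at most $\delta^2$, and $e^{-\Lambda/(4k'\chi)}\le\delta$.*

*Proof.* Evaluate (G2) and (G3) on the steps following the start of the segment, whether or not it has ended. By Chernoff bounds, (G1) fails with probability at most $2e^{-\Lambda/6}$, and (G3) with probability at most $ne^{-\Lambda/32}$.

For (G2), run exact scalar averaging from the indicator of the leader. The computation in Lemma B.1 gives $\mathbb E\Gamma\le n^{-1}e^{-\Lambda/(2\chi)}$ after $\theta$ steps. An unreached node still holds $0$, which forces $\Gamma\ge n^{-3}$. So (G2) fails with probability at most $n^2e^{-\Lambda/(2\chi)}$. Both claims now follow from (4). ∎

### B.2 Auxiliary Potentials

Define

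$$A_r=\|\nabla f(\bar x^r)\|^2,\qquad V_r=\|\bar g^r\|^2,\qquad\Gamma_r=L^2\Gamma(x^r),$$

$$U_r=\frac1n\sum_i\|g_i^r-\nabla f_i(\bar x^r)\|^2,\qquad\bar U_r=\|\bar g^r-\nabla f(\bar x^r)\|^2\le U_r .$$

For $r<0$ take $x_i^r=x_0$ and $g_i^r=0$, so that $U_r\le(2+\zeta)L\Delta$. The total potential is

$$Z_r=A_r+\Gamma_r+\Gamma_{r-1}+U_{r-1}+U_{r-2}+V_{r-1}+V_{r-2}+V_{r-3}+s^2+\phi .$$

It is determined as soon as all nodes have entered phase $r$. Write $\mathbb E_S$ for expectation given the entire schedule. Let $z_r=\mathbb E_SZ_r$, and let $\mathbf b_r$ be the indicator that $I_r$ is bad.

**Lemma B.3.** *For every $r\ge0$ we have $L^2\Gamma(y^r)\le12Z_r$, $\ \mathbb E_S\Gamma_{r+1}\le13z_r$, and $z_{r+1}\le27z_r$. Moreover,*

$$\mathbb E_SU_r\le s^2+\mathbb E_S\Gamma_r+2\mathbf b_rz_r,\qquad\mathbb E_S\bar U_r\le\frac{s^2}n+\mathbb E_S\Gamma_r+3\mathbf b_rz_r.\tag{5}$$

*Proof.* Smoothness and (3) give

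$$\frac1n\sum_i\|g_i^{r-1}-g_i^{r-2}\|^2\le3(U_{r-1}+U_{r-2}+V_{r-3}).$$

Hence, by (2),

$$L^2\Gamma(y^r)\le12\Gamma_r+3\Gamma_{r-1}+\tfrac14(U_{r-1}+U_{r-2}+V_{r-3})\le12Z_r.$$

The schedule determines which exchanges belong to phase $r$, and at most $T$ of them are inexact. Lemma B.1 therefore gives $\mathbb E_S\Gamma_{r+1}\le12z_r+\phi\le13z_r$. The same bound holds at every intermediate point of the phase.

The schedule also determines which estimates $g_i^r$ are fresh. Given the schedule and the randomness of earlier phases, the fresh estimates are independent, with means $\nabla f_i(x_i^r)$ and variances at most $s^2$. They contribute at most $s^2+\mathbb E_S\Gamma_r$ to $\mathbb E_SU_r$. Reused estimates occur only if $I_r$ is bad, and they contribute at most $2U_{r-1}+2V_{r-2}$ to $U_r$. This proves the first bound in (5), which implies $\mathbb E_SU_r\le3z_r$.

For the second bound in (5), use independence if $I_r$ is good, and $\bar U_r\le U_r$ otherwise.

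Finally, $A_{r+1}\le2A_r+2V_{r-1}\le2Z_r$ and $\mathbb E_SV_r\le2\mathbb E_S(A_r+U_r)\le8z_r$. Apart from $A_{r+1},\Gamma_{r+1},U_r,V_r$, every term of $Z_{r+1}$ occurs in $Z_r$. So $z_{r+1}\le(2+13+3+8+1)z_r$. ∎

### B.3 Bounding the Potentials

**Lemma B.4.** $\ \mathbb E[(1-\mathbf b_r)\Gamma_{r+1}]\le12\delta\,\mathbb EZ_r+3\phi$.

*Proof.* For $0\le j\le\theta$, let $\mathcal A_j$ be the event that $|I_r|\ge\theta+j$ and (G2) holds. On $\mathcal A_j$, let $Y_j$ be $L^2\Gamma(X)$ just after line 3 of step $\theta+j$ of the segment. Otherwise let $Y_j=0$.

Conditioning on the schedule gives $\mathbb EY_0\le12\mathbb EZ_r+\phi$.

The event $\mathcal A_{j+1}\subseteq\mathcal A_j$ is decided before step $\theta+j+1$ is drawn. On this event, all nodes are then in phase $r$. So the contraction in Lemma B.1 applies at each of these $\theta$ steps, and Lemma B.2 gives $\mathbb EY_\theta\le\delta\,\mathbb EY_0+\phi$.

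A good segment satisfies $\mathcal A_\theta$. Given the schedule, the remaining exchanges of phase $r$ add at most $\phi$ in expectation. ∎

Let $R=\lceil6T/(n\Lambda)\rceil$, so that $R\le7T/(n\Lambda)\le T$. Write $\langle Z\rangle=\sum_{r=0}^R\mathbb EZ_r$, and similarly for the other potentials. These sums are finite by Lemma B.3.

Declare a fictitious segment $I_{-1}$ good, and set $z_{-1}=Z_0$. Let $r'$ be the last good index before $r$. Call $r$ *exceptional* if $I_{r-1}$ or $I_r$ is bad.

**Lemma B.5.**

$$\mathbb E\sum_{\substack{0\le r\le R\\ r\text{ exceptional}}}\Big(1+\frac{|I_r|}{n\Lambda}\Big)(r-r')\sum_{p=r'}^rz_p\le C\delta\langle Z\rangle .$$

*In particular, $\sum_{r\le R}\mathbb E[\mathbf b_rz_r]\le C\delta\langle Z\rangle$.*

*Proof.* Fix $r'$ and $j=r-r'\ge1$. By Lemma B.3, the inner sum is at most $2\cdot27^jz_{r'}$.

If $I_{r'}$ is good, then $Z_{r'}$ is determined by the time that segment ends. Hence $(1-\mathbf b_{r'})z_{r'}$ is independent of all later segments.

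For $j=1$, the segment $I_r$ must be bad. For $j\ge2$, the $j-1$ segments strictly between $r'$ and $r$ must be bad. In both cases, the expectation of $1+|I_r|/(n\Lambda)$ restricted to this event is at most $3\delta^j$. This follows from Lemma B.2, with Cauchy–Schwarz when $j=1$ and independence when $j\ge2$.

The total is at most $2\langle Z\rangle\sum_{j\ge1}6j(27\delta)^j\le C\delta\langle Z\rangle$. ∎

**Lemma B.6.** *For $\delta_0$ small enough, $\langle Z\rangle\le C((1+\zeta)L\Delta+Rs^2)$ and*

$$\langle A\rangle+\langle V\rangle+\langle\Gamma\rangle+\delta\langle Z\rangle\le C\big(L\Delta+Rs^2(1/n+\delta)\big).$$

*Proof.* By (3), $\|\nabla f(\bar x^{r+1})-\nabla f(\bar x^r)\|\le\eta L\sqrt{V_{r-1}}$. Smoothness then gives

$$f(\bar x^{r+2})-f(\bar x^{r+1})\le-\frac\eta2(A_r+V_r-\bar U_r)+\eta^2L\Big(\sqrt{V_{r-1}V_r}+\frac{V_r}2\Big).$$

Sum over $r$, using $\bar x^1=x_0$ and $\eta L=1/6$:

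$$\langle A\rangle+\tfrac12\langle V\rangle\le12L\Delta+\langle\bar U\rangle .$$

Since $\Gamma_0=0$ and $R\phi\le L\Delta$, Lemmas B.3–B.5 give $\langle\Gamma\rangle\le3L\Delta+C\delta\langle Z\rangle$. Combining these two bounds with (5) and Lemma B.5 yields

$$\langle A\rangle+\langle V\rangle+\langle\Gamma\rangle\le C\big(L\Delta+Rs^2/n+\delta\langle Z\rangle\big),\tag{6}$$

and also $\langle U\rangle\le C(L\Delta+Rs^2+\delta\langle Z\rangle)$. By the definition of $Z_r$,

$$\langle Z\rangle\le C\big((1+\zeta)L\Delta+Rs^2\big)+C\delta\langle Z\rangle .$$

These constants do not depend on $\delta_0$, so we may choose it with $C\delta\le1/2$. This proves the first claim. Substituting into (6) and using $\delta(1+\zeta)\le1$ proves the second. ∎

### B.4 The Convergence of PhaseSGD

*Proof of Theorem 4.1.* At a step $t\in I_r$, every node is in a phase between $r'$ and $r$. By smoothness and (3), both $\|\nabla f(\mu_t)\|^2$ and $\frac1n\sum_i\|\nabla f(x_{i,t})\|^2$ are at most $2W_r$, where

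$$W_r=A_r+2\sum_{p=r'}^r\Gamma_p+(r-r')\sum_{p=r'}^{r-1}V_{p-1}.$$

If $r$ is not exceptional, then $r'=r-1$ and $|I_r|\le2n\Lambda$. For exceptional $r$, we use $\mathbb E_SW_r\le3(r-r')\sum_{p=r'}^rz_p$ and Lemma B.5. Lemma B.6 then gives

$$\frac1T\,\mathbb E\sum_{r=0}^R|I_r|W_r\le C\Big(\frac{n\Lambda L\Delta}T+\frac{\sigma^2}{nH\Lambda}+\frac{\delta\sigma^2}{H\Lambda}\Big).\tag{7}$$

If $\nu=n$, the third term is at most the second. Otherwise, $\delta\nu\le1$ and $\Lambda\ge k$ show that it is at most the first. By the choice of $\Lambda$, the first two terms have the order claimed in the theorem.

Let $\mathcal E$ be the event that step $T$ lies in $I_0\cup\dots\cup I_R$ and that, up to step $T$, all integer differences in Lemma 2.1 are smaller than $2^{B-1}$ in absolute value. On $\mathcal E$, the real and ideal runs coincide.

The first condition fails only if the leader is activated at least $6T/n$ times. Since $T/n\ge\Lambda\ge\log_2n$, this has probability at most $2^{-6T/n}\le1/(2T)$.

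For the second condition, the vector $v$ at any step satisfies $\|v\|^2\le2n\Gamma$, with $\Gamma$ evaluated at that point of the corresponding phase. By the proof of Lemma B.3, its second moment on the event that the step lies in $I_0\cup\dots\cup I_R$ is at most $26n\langle Z\rangle/L^2$. Also, $n\Lambda\le T$ implies $\sigma^2\le HTL\Delta$, so $\langle Z\rangle\le CL\Delta(\zeta+T^2)$. The integer differences thus have second moments polynomial in $d$, $T$ and $2+\zeta$. For a suitable constant in $B$, Markov's inequality and a union bound give failure probability at most $1/(2T)$.

Dividing (7) by $\Pr[\mathcal E]\ge1/2$ completes the proof. ∎

### B.5 The Convergence of RelaySGD

We use Lau's theorem [24]: if any two nodes of a set $S$ in a multigraph are joined by $26p$ edge-disjoint paths, then there are $p$ edge-disjoint trees that each contain $S$.

**Groups and Channels.** By averaging, there is a root $o$ with $\frac1n\sum_{v\ne o}1/\operatorname{cut}(v,o)\le\beta$. Split the other nodes into groups

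$$S_j=\{v:\ w_j\le\operatorname{cut}(v,o)<2w_j\},$$

where the $w_j$ are powers of two. The root forms its own group, with $w_j=\infty$, which needs no communication. Cut values lie in $[2/n,n]$, so there are $J=O(\log n)$ nonempty groups.

Replace each edge $e$ by $\lceil\rho_{\max}w_e\rceil$ parallel copies. Lau's theorem gives $p_j=\max\{1,\lfloor\rho_{\max}w_j/26\rfloor\}$ edge-disjoint trees containing $S_j\cup\{o\}$.

At each step, the initiator names a random group and a random copy of the edge in use. We call such a pair a *channel*. Each channel opens with probability at least $\varrho=1/(2Jn\rho_{\max})$ per step.

**Serving a Group.** To *serve* $S_j$ at a point $x$, the root rounds the coordinates of $x-x_0$ to multiples of $\epsilon/(100L\sqrt d)$ and sends the result down the trees. Each member averages $B_0=\lceil1+100N/n\rceil$ batches at the rounded point. It rounds this average to multiples of $\epsilon/(100\sqrt d)$. The resulting integer vectors are summed exactly on their way back to the root.

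We allow $O(\mathcal L)$ bits per integer. A vector then splits into $k''=O(k\mathcal L)$ chunks, each fitting in one message. The chunks are divided evenly among the trees. Each channel forwards its chunks in order, as soon as they are available.

**Lemma B.7.** *If the trees have depth at most $h$, then with probability at least $1-e^{-C\mathcal L}$ a service takes at most $nP_j$ steps, where*

$$P_j=\widetilde O\big(N/n+\rho_{\max}(h+k/p_j)\big).$$

*Proof.* Consider either pass through the trees. A delivery waits only for the previous chunk on the same edge and for the same chunk on the preceding edges. A chain of dependent deliveries therefore has length at most $Y=h+\lceil k''/p_j\rceil$, and there are at most $p_jn2^Y$ maximal chains.

Each delivery happens at the first opening of its channel after its prerequisites are complete. So the pass ends within $t$ steps if, for every chain, the required openings occur in order within those steps. For one chain, this fails with probability at most $\Pr[\operatorname{Bin}(t,\varrho)<Y]$. Chernoff and union bounds show that $t=O((Y+\mathcal L)/\varrho)$ suffices.

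Between the passes, each member needs $B_0+1$ activations. With the required probability, this takes $O(n(B_0+\mathcal L))$ steps. ∎

**The Updates.** Put $\alpha_j=|S_j|/n$, $\bar P=\sum_j\alpha_jP_j$ and $q_j=\lceil P_j/\bar P\rceil$. Then $q_j\le n$ and $\sum_j\alpha_jq_j\le2$. Since $h\le n$ and $p_j\ge\rho_{\max}w_j/52$,

$$\bar P=\widetilde O(N/n+\beta k+n\rho_{\max}).$$

For the second bound in Theorem 4.2, we instead use a single group and a single breadth-first tree. This gives $\bar P=\widetilde O(N/n+\rho_{\max}(D+k))$.

The root performs $K'=\lceil500K\rceil$ iterations

$$x^{t+1}=x^t-\frac{g^t}{12L},\qquad x^0=x_0 .$$

Here $g^t$ is $1/n$ times the sum over $j$ of the reply of group $j$ at $x^{\pi_j(t)}$, where

$$\pi_j(t)=\max\{0,\ q_j(\lfloor t/q_j\rfloor-1)\}.$$

All groups are served at $x_0$ at the start. The root executes an iteration once it has the replies it needs. On executing iteration $aq_j$, for $a\ge1$, it starts serving group $j$ at $x^{aq_j}$. Each group thus has at most one service in progress. The output is a uniformly random $x^t$ with $t<K'$.

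*Proof of Theorem 4.2.* With probability at least $0.95$, all services meet the bound of Lemma B.7. Since $P_j\le q_j\bar P$, induction shows that iteration $t$ is executed by step $n\bar P(t+n)$. As $K\ge n$, the total is $O(nK\bar P)$ steps.

Suppose for now that integers have unlimited length. The iterates then do not depend on the schedule. The error $g^t-\nabla f(x^t)$ has three parts.

- The rounding error has norm at most $\epsilon/50$.
- The sampling errors of distinct nodes are martingale differences when ordered by query index. Their average has second moment at most $\sigma^2/(nHB_0)\le\epsilon^2/100$.
- The staleness error has norm at most $\frac1{12}\sum_j\alpha_j\sum_{u=t-2q_j}^{t-1}\|g^u\|$, with $g^u=0$ for $u<0$. This is a convolution whose weights sum to at most $1/3$. Its squares therefore sum to at most $\frac19\sum_t\|g^t\|^2$.

Smoothness gives

$$\sum_t\big(\|\nabla f(x^t)\|^2+\tfrac12\|g^t\|^2\big)\le24L\Delta+\sum_t\|g^t-\nabla f(x^t)\|^2 .$$

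Inserting the three bounds, we obtain

$$\frac1{K'}\sum_t\mathbb E\big(\|\nabla f(x^t)\|^2+\tfrac16\|g^t\|^2\big)\le\frac{\epsilon^2}{10}.\tag{8}$$

The output thus fails with probability at most $1/10$.

It remains to bound the integers. Inequality (8) controls the distance traveled from $x_0$. Also, $\|\nabla f_v(x_0)\|^2\le n(2+\zeta)K\epsilon^2$, and each node's sampling error has second moment at most $n\epsilon^2$. By smoothness and Markov's inequality, with probability at least $0.9$ every transmitted integer is bounded by a fixed polynomial in $d$, $K$ and $2+\zeta$. It then fits in $O(\mathcal L)$ bits. The total failure probability is below $1/3$. ∎

### B.6 The Lower Bound

Take the starting point to be $0$. Fix two disjoint *classes* $\mathcal V_0,\mathcal V_1$, each with at least $\alpha n$ nodes. Fix also a partition of each class into *cells*, and a number $p\in(0,1]$. All horizons considered below satisfy $\log T=O(\log(d(2+N)))$.

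**The Hard Function.** Let $u_1,\dots,u_\kappa$ be a uniformly random orthonormal frame in $\mathbb R^d$, where $\kappa=\lfloor c\alpha K\rfloor$. Write $z_j=\langle u_j,x\rangle$, and let $P_j$ project onto the orthogonal complement of $u_1,\dots,u_j$.

Let $\psi(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Put

$$\varphi(z)=36\,\psi\big(\tfrac{z+2}6\big)\,\psi(5-z).$$

Then $\varphi'\ge0$ on $(-\infty,3]$, $\varphi'\ge5$ on $[-1,3]$, and $\varphi=0$ on $[5,\infty)$. With congruences taken modulo $2$, define

$$\Pi_j=1-\psi\Big(\sum_{l<j}(6-z_l)_+^2\Big),\qquad\Theta_j=1-\psi\Big(\sum_{l\ge j,\ l\equiv j}(z_l-1)_+^2\Big).$$

Let $\Xi_j=\psi(\|P_{j-2}x\|-c_2)$ for $j\ge2$, and $\Xi_1=0$. The $j$-th *hint* and the $j$-th *lock* are

$$h_j=\Pi_j\,\varphi(z_j)\,(1-\Theta_j\Xi_j),\qquad e_j=c_1\,\psi(z_{j-1}-2)\,\psi\big(\tfrac{z_j-2}5\big).$$

The factor $\psi(z_{j-1}-2)$ is omitted when $j=1$. The constants $c_1,c_2\ge1$ are chosen below. The role of $\Xi_j$ is to ensure that hint $j$ first reveals $u_j$ only to a node that knows $u_{j-1}$ up to a constant angle.

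All these functions are nonnegative and continuously differentiable, so their gradients vanish wherever they do. Each factor of $h_j$ has its value, its gradient, and the Lipschitz constant of its gradient bounded by absolute constants that do not depend on $c_1$ or $c_2$. For $\Pi_j$ and $\Theta_j$, this holds because the inner sum $q$ has a $2$-Lipschitz gradient of norm $2\sqrt q$, and only the region $q\le1$ matters.

If $h_j(x)>0$, then $z_l>5$ for all $l<j$, and $z_j<5$. So at most one hint is positive at any point. Any sum of hints therefore has a $C$-Lipschitz gradient, of norm at most an absolute constant $c_0$. Locks of equal parity involve disjoint pairs of coordinates. Hence, for $a\in\{0,1\}$, the function $S_a=\sum_{j\equiv a}(e_j+h_j)$ satisfies

$$0\le S_a\le C\kappa,\qquad\|\nabla S_a\|\le C\sqrt\kappa,\qquad\nabla S_a\text{ is }C\text{-Lipschitz}.$$

Set $c_1=6(7+c_0)$, $c_2=2c_1+c_0+1$, and $R_0=c_3\sqrt\kappa$ for a large constant $c_3$. Let $Q(x)=\|x\|^2/2$ for $\|x\|\le R_0$, and $Q(x)=R_0\|x\|-R_0^2/2$ otherwise. Let $\omega(x)=\psi(2-\|x\|/R_0)$. Define

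$$F_v=Q-\frac n{|\mathcal V_a|}\,\omega S_a\quad\text{for }v\in\mathcal V_a,\qquad F_v=Q\quad\text{otherwise}.$$

The average of these functions is $F=Q-\omega(S_0+S_1)$.

**Lemma B.8.** *If $\|x\|\ge R_0$ or $z_\kappa<6$, then $\|\nabla F(x)\|\ge1$.*

*Proof.* If $\|x\|\ge R_0$, then $\|\nabla F\|\ge R_0-C\sqrt\kappa-C\kappa/R_0\ge1$.

Otherwise, $F=\|x\|^2/2-S_0-S_1$ near $x$. Let $j$ be the first index with $z_j<6$, so that $\Pi_j=1$. Write $\partial_j$ for the derivative along $u_j$. Every lock is nondecreasing in $z_j$. There are three cases.

- Suppose $z_j\ge3$. Then $\partial_je_j\ge c_1/6$, so $\partial_jF\le6-c_1/6+c_0=-1$.
- Suppose $z_j<3$ and $\Theta_j\Xi_j=0$. All other hints vanish, and $\partial_jh_j=\varphi'(z_j)$. So $\partial_jF\le z_j-\varphi'(z_j)\le-1$.
- Suppose $\Theta_j\Xi_j>0$. Then $\|P_{j-2}x\|>c_2$, and $z_l<2$ for all $l\ge j$ with $l\equiv j$. All locks of index at least $j$ therefore vanish. The projection $P_{j-2}$ annihilates the gradients of locks of index at most $j-2$, and $\|\nabla e_{j-1}\|\le2c_1$. So $\|P_{j-2}\nabla F\|\ge c_2-2c_1-c_0=1$. ∎

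**The Oracle and the Scaling.** Each oracle call draws a coin $\xi\sim\operatorname{Bernoulli}(p)$, and returns the gradient of $F_v$ with every hint multiplied by $\xi/p$. This is unbiased, with variance at most $C(1-p)/(\alpha^2p)$.

Each $F_v$ is $C/\alpha$-smooth. Moreover, $F(0)-\inf F\le C\kappa$, and $\frac1n\sum_v\|\nabla F_v\|^2\le C\kappa/\alpha$ everywhere. Take

$$f_v(x)=\epsilon\tau F_v(x/\tau),\qquad\tau=\frac{C\epsilon}{\alpha L},\qquad p=\min\Big\{1,\frac{C\epsilon^2}{\alpha^2\sigma^2}\Big\}.$$

If the constant in $\kappa$ is small enough, all our assumptions hold with $\zeta\le1$. From now on we work in the unscaled coordinates.

**Levels.** Let $m_0=\lceil c_4d/b\rceil$ for a small constant $c_4$. Every node starts at level $0$, and levels evolve as follows.

- An exchange gives both participants the larger of their two levels. We call this number the level of the exchange.
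- A node at level $\ell$ is *ripe* if $\ell=0$, or if at least $m_0$ exchanges of level $\ell$ have crossed the boundary of its cell.
- A step is *lucky* if one of its $H$ coins equals $1$. At the start of a lucky step, the initiator is *promoted* from level $\ell<\kappa$ to $\ell+1$ if it is ripe and lies in $\mathcal V_{(\ell+1)\bmod2}$.

Levels depend only on the schedule and the coins.

**Lemma B.9.** *Suppose level $\kappa$ is reached within $T$ steps with probability at most $1/4$. Then $T^*>T$.*

*Proof.* We use the spherical cap bound [26]: if $u$ is uniform on the unit sphere of $\mathbb R^q$, $y$ is a unit vector and $a>0$, then $\Pr[\langle u,y\rangle\ge a]\le e^{-qa^2/2}$. Given $u_1,\dots,u_\ell$, each later $u_l$ is uniform on the unit sphere of a subspace of dimension at least $d/2$.

Fix the schedule, the coins and the algorithm's randomness. Consider a *truncated run*, in which the oracle of a node at level $\ell$ deletes all hints and locks of index above $\ell$. It also deletes the summands with $l>\ell$ from every $\Theta_j$. Induction over the steps gives two facts about this run.

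1. The state of a node at level $\ell$ is a function of $u_1,\dots,u_\ell$.
2. Consider a cell in $\mathcal V_{(\ell+1)\bmod2}$, where $\ell\ge1$. The states of its nodes of level at most $\ell$ are functions of $u_1,\dots,u_{\ell-1}$ and of the transcripts of the level-$\ell$ exchanges that have crossed its boundary.

For the second fact, parity ensures that the truncated oracles of these nodes do not involve $u_\ell$. Exchanges of lower level do not involve it either, by the first fact. Exchanges inside the cell preserve the property.

Now consider a query $x$ made at level $\ell$ in the truncated run. If $\|x\|\ge2R_0$, the true and truncated answers agree. By the first fact and the cap bound, the probability that $\|x\|<2R_0$ and $z_l>1$ for some $l>\ell$ is at most $\kappa e^{-cd/\kappa}$.

Suppose instead that $z_l\le1$ for all $l>\ell$. Then every deleted term vanishes together with its gradient, except possibly $h_{\ell+1}$. This hint affects the answer only if the node lies in $\mathcal V_{(\ell+1)\bmod2}$ and the coin equals $1$. Such a node was not promoted in this step, so it is not ripe and $\ell\ge1$. Since $\Theta_{\ell+1}=1$, the condition $h_{\ell+1}(x)>0$ forces

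$$\|P_{\ell-1}x\|<c_2+1\qquad\text{and}\qquad\langle u_\ell,P_{\ell-1}x\rangle>5.\tag{9}$$

One exchange has at most $8^b$ transcripts, counting lengths and speakers. By the second fact, $x$ belongs to a list of at most $8^{b(m_0-1)}\le8^{c_4d}$ vectors determined by $u_1,\dots,u_{\ell-1}$. Each vector on the list satisfies (9) with probability at most $e^{-cd}$. For $c_4$ small enough, the query therefore satisfies (9) with probability at most $e^{-cd/2}$.

If no node reaches level $\kappa$, the output of the truncated run is a function of $u_1,\dots,u_{\kappa-1}$. It then satisfies the hypothesis of Lemma B.8, except with probability $e^{-cd/\kappa}$.

Sum these probabilities over the $HT$ queries and the output. By the assumption on $d$, the total is at most $1/8$. So with probability at least $5/8$, the true and truncated runs coincide and the output has $\|\nabla f\|\ge\epsilon$. By averaging, this holds for some fixed frame. ∎

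*Proof of Theorem 4.3.* It suffices to prove the bound $cKN$ and the two graph-dependent bounds separately.

**Sampling.** Split the nodes into two nearly equal classes, with singleton cells. Reaching level $\kappa$ requires $\kappa$ lucky steps. By Markov's inequality, this has probability at most $THp/\kappa$, which is at most $1/4$ when $T\le cKN$.

**Regular graphs.** Take classes of at least $n/5$ nodes at distance $D'$, with singleton cells. Suppose level $\kappa$ is reached. Tracing the levels backwards gives promotions of nodes $v_1,\dots,v_\kappa$ at lucky steps $t_1<\dots<t_\kappa$.

During $[t_j,t_{j+1})$, level $j$ travels from $v_j$ to $v_{j+1}$ through at least $D'$ exchanges. After that, $v_{j+1}$ takes part in at least $m_0-1$ more. We obtain an increasing sequence of $Y\ge Y_0=(\kappa-1)(D'+m_0-1)$ steps, in which consecutive steps share a node and $\kappa$ marked steps are lucky.

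In a regular graph, a step involves one of two given nodes with probability at most $4/n$. Independently, it is lucky with probability at most $q=\min\{1,Hp\}$. The expected number of marked sequences is therefore at most

$$\sum_{Y\ge Y_0}\binom TY\Big(\frac4n\Big)^{Y-1}2^Yq^\kappa\le n\,q^\kappa\, e^{-Y_0+8eT/n}.$$

Since $\kappa\ge C\log n$ and $q\le\min\{1,C/N\}$, this is at most $1/4$ when $T\le cKn(k+D'+\log(2+N))$. This proves (b).

**Arbitrary graphs.** Cut values lie in $[2/n,n]$. Grouping pairs dyadically gives a value $w$ such that at least a fraction $c\beta w/\log n$ of the ordered pairs have $\operatorname{cut}(u,v)\le w$.

By the Gomory–Hu theorem [25], there is a tree on the nodes, with labeled edges, that has two properties. Deleting a tree edge defines a cut of $G$ whose rate is the label of that edge. Also, $\operatorname{cut}(u,v)$ is the least label on the tree path from $u$ to $v$.

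Root this tree at a centroid, and consider the maximal subtrees hanging below edges of label at most $w$. They are disjoint. Each has at most $n/2$ nodes and boundary rate at most $w$. Every pair with $\operatorname{cut}(u,v)\le w$ has a member in one of them, so together they contain at least $cn\beta w/\log n$ nodes.

If one of these subtrees has at least $n/4$ nodes, let it be $\mathcal V_1$. Otherwise, add subtrees to $\mathcal V_1$ until it has at least $n/4$ nodes or none remain. The chosen subtrees are the cells of $\mathcal V_1$. Let $\mathcal V_0$ be the complement, with singleton cells. Then

$$\frac{c\beta w}{\log n}\le\alpha:=\frac{|\mathcal V_1|}n\le\frac12 .$$

Since $\alpha\ge1/n$ and $K\ge Cn$, we have $\kappa':=\lfloor(\kappa-1)/2\rfloor\ge c\alpha K$.

For every odd $j\ge3$, the boundary of some cell of $\mathcal V_1$ must be crossed $m_0$ times between the first appearances of levels $j-1$ and $j$. Put $Y=\kappa'm_0$. A union bound over cells and steps shows that level $\kappa$ is reached with probability at most

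$$n^{\kappa'}\binom TY\Big(\frac wn\Big)^Y\le\Big(\frac{e\,n^{1/m_0}\,wT}{nY}\Big)^Y.$$

The assumption $d\ge b\log n$ gives $n^{1/m_0}=O(1)$. So this probability is at most $1/4$ when $T\le cnY/w$. Finally, $nY/w\ge cKn\beta k/\log n$, which proves (a). ∎
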